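# A Short Proof of Optimality Conditions Using p-Compact Approximations in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the first and second-order optimality conditions of Khanh and Tuan for unconstrained and set-constrained vector problems in Banach spaces. As in their work, the ordering cone is closed and convex with nonempty interior, and the approximations are relatively and asymptotically p-compact. The sufficient conditions also require a finite-dimensional domain or a convexity assumption, apart from one condition that turns out to be vacuous. Compactness of the approximations is used once, to obtain a distance estimate at one fixed vector. The necessary and the sufficient conditions then follow together from the triangle inequality.

**Key Words.** Approximations, vector optimization, p-compactness, open cones, optimality conditions.

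## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a mapping and $S\subseteq X$ a nonempty set. Let $Y$ be ordered by a closed convex cone $C\ne Y$ with nonempty interior; for $C=Y$ the results in question are trivial or vacuous. We consider the problems

$$\text{(P1)}\qquad \min f(x),\ \text{ s.t. } x\in X,$$

$$\text{(P2)}\qquad \min f(x),\ \text{ s.t. } x\in S.$$

In Ref. 1, Khanh and Tuan obtain optimality conditions for these problems by means of the approximations of Jourani and Thibault (Ref. 2) and of Allali and Amahroq (Ref. 3). They assume two pointwise compactness properties of the approximations, but no continuity of $f$. Their main result consists of six theorems, which extend conditions from Refs. 3-6. We prove all six, with the same numbering and under the same or weaker hypotheses. Approximations were later applied to inequality constraints in Ref. 7 and to set-valued problems in Ref. 8. We know of no earlier simplification of the proofs of Ref. 1.

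The six theorems contain thirteen assertions. For each of them, Ref. 1 selects operators along a sequence of points, distinguishes bounded from unbounded selections, rescales an expansion of $f$ accordingly, and passes to the limit. Operators, directions, remainders and, in one case, multipliers vary together in this limit.

We replace these arguments by the single inequality (1) below. It concerns one fixed vector and involves neither $f$ nor $S$. Its right-hand side grows with the norm of the operator, so it absorbs small changes of direction and small remainders for all operators at once. Consequently, an increment of $f$ lies in any open cone that contains the values of its approximation. The optimality conditions follow by choosing the cone:

| Open cone | Conditions obtained |
|---|---|
| $Y\setminus C$ | necessary, for ideal solutions |
| $-\operatorname{int}C$ | necessary, for weakly efficient solutions |
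| $Y\setminus(-C)$ | first-order sufficient, for efficient solutions |
| $\operatorname{int}C$ | second-order sufficient, for ideal and efficient solutions |

No operator limit is taken at moving arguments, and no sequence of multipliers is needed. As a by-product, Theorem 4.2(ii) no longer requires $Y$ to be finite dimensional.

Several ideas are borrowed. The alternative between bounded and unbounded operators is that of Ref. 1; see also Ref. 6. We keep it, once, in the proof of (1). Treating recession directions as limit points at infinity is standard (Ref. 9, Chapter 3). Open cones were used to unify solution concepts by Ha (Ref. 10). Measuring the position of a vector by its distance to a set or to its complement goes back to Hiriart-Urruty (Ref. 11); see Ref. 12 for vector optimization. Our contribution is the reduction of the six theorems to (1). No result of these papers is used in the proofs.

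Section 2 contains the definitions and the basic estimate. Sections 3 and 4 treat (P1) and (P2), respectively.

## 2. Approximations and a Distance Estimate

We write $L(X,Y)$ and $B(X,X,Y)$ for the spaces of continuous linear and bilinear mappings. Put $P[u]=Pu$ if $P$ is linear and $P[u]=P(u,u)$ if $P$ is bilinear. For a set $\mathcal P$ of such mappings, $\mathcal P[u]=\{P[u]:P\in\mathcal P\}$. Fix $x_0\in X$ and let
$$\Delta(x)=f(x)-f(x_0).$$

An *open cone* is an open set $G\subsetneq Y$ with $tG=G$ for all $t>0$. It need not be convex. We shall use the elementary relations
$$C+\operatorname{int}C\subseteq\operatorname{int}C,\qquad 0\notin\operatorname{int}C,\qquad C\cap(-\operatorname{int}C)=\emptyset .$$

**Definition 2.1** See Refs. 2-3. A pair of nonempty sets $A\subseteq L(X,Y)$ and $B\subseteq B(X,X,Y)$ is a *second-order approximation* of $f$ at $x_0$ if, as $x\to x_0$,
$$\Delta(x)\in A[x-x_0]+o(\|x-x_0\|),$$
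$$\Delta(x)\in A[x-x_0]+B[x-x_0]+o(\|x-x_0\|^2).$$

**Definition 2.2** See Ref. 1. Let $\mathcal P$ be a subset of $L(X,Y)$ or of $B(X,X,Y)$. All limits below are pointwise and are required to lie in the same space.

(i) $\text{p-cl}\,\mathcal P$ is the set of limits of nets in $\mathcal P$. The cone $\text{p-}\mathcal P_\infty$ is the set of limits of nets $(t_\alpha P_\alpha)$ with $P_\alpha\in\mathcal P$ and $t_\alpha\to0^+$.

(ii) $\mathcal P$ is *relatively p-compact* if every pointwise bounded net in $\mathcal P$ has a convergent subnet.

(iii) $\mathcal P$ is *asymptotically p-compact* if, whenever $P_\alpha\in\mathcal P$ and $\|P_\alpha\|\to\infty$, the net $(P_\alpha/\|P_\alpha\|)$ has a subnet with a nonzero limit.

We abbreviate
$$\widehat{\mathcal P}=\text{p-cl}\,\mathcal P\cup(\text{p-}\mathcal P_\infty\setminus\{0\}),$$
and note that $\mathcal P\subseteq\text{p-cl}\,\mathcal P\subseteq\widehat{\mathcal P}$. The standing hypothesis of Ref. 1 is the following.

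**(H)** $(A,B)$ is a second-order approximation of $f$ at $x_0$, and each of $A$, $B$ is relatively and asymptotically p-compact.

**Lemma 2.1.** Let $\mathcal P\neq\emptyset$ be relatively and asymptotically p-compact, and let $G$ be an open cone. Suppose that $u\in X$ and $y\in Y$ satisfy
$$y+P[u]\in G\quad(P\in\text{p-cl}\,\mathcal P),\qquad P[u]\in G\quad(P\in\text{p-}\mathcal P_\infty\setminus\{0\}).$$
Then there is $c>0$ such that
$$\operatorname{dist}(y+P[u],\,Y\setminus G)\ \ge\ c\,(1+\|P\|)\qquad\text{for all }P\in\mathcal P. \tag{1}$$
Consequently, if $u_i\to u$ and $y_i\to y$, then $y_i+\mathcal P[u_i]\subseteq G$ for all large $i$.

**Proof.** The function $\rho=\operatorname{dist}(\cdot,Y\setminus G)$ is continuous, positively homogeneous, and positive on $G$. Let $c$ be the infimum over $\mathcal P$ of $\rho(y+P[u])/(1+\|P\|)$, and let $(P_j)$ be a minimizing sequence.

If $(P_j)$ is bounded, a subnet converges to some $P\in\text{p-cl}\,\mathcal P$. Along it, the numerators tend to $\rho(y+P[u])>0$ and the denominators are bounded. If $(P_j)$ is unbounded, then along a subnet $\|P_j\|\to\infty$ and $P_j/\|P_j\|$ converges to some $P\in\text{p-}\mathcal P_\infty\setminus\{0\}$. The quotients then tend to $\rho(P[u])>0$. In both cases $c>0$, which proves (1).

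Now put $\varepsilon_i=\|y_i-y\|+\|u_i-u\|(1+\|u_i\|+\|u\|)$. For every $P\in\mathcal P$, linear or bilinear, the triangle inequality gives
$$\|(y_i+P[u_i])-(y+P[u])\|\le\varepsilon_i(1+\|P\|).$$
By (1), $y_i+P[u_i]\in G$ as soon as $\varepsilon_i<c$. □

Let $x_i=x_0+t_iu_i$, where $t_i\to0^+$ and $u_i\to u$. Definition 2.1 provides $r_i\to0$ and $s_i\to0$ in $Y$ such that, for large $i$,
$$\Delta(x_i)/t_i\in r_i+A[u_i], \tag{2}$$
$$\Delta(x_i)/t_i^2\in t_i^{-1}A[u_i]+s_i+B[u_i]. \tag{3}$$

**Proposition 2.1.** Assume (H). Let $x_i$ be as above and let $G$ be an open cone.

(i) If $\widehat A[u]\subseteq G$, then $\Delta(x_i)\in G$ for all large $i$.

(ii) If $\widehat B[u]\subseteq G$, then $\Delta(x_i)\in A[x_i-x_0]+G$ for all large $i$.

**Proof.** Apply Lemma 2.1 with $y=0$ to $r_i+A[u_i]$ in (2) and to $s_i+B[u_i]$ in (3). Then multiply by $t_i$ and $t_i^2$, respectively. □

**Remark 2.1.** If $X=\mathbb R^n$, every sequence $x_i\to x_0$ with $x_i\ne x_0$ has a subsequence of the above form with $u\neq0$. Indeed, take $t_i=\|x_i-x_0\|$ and use the compactness of the unit sphere.

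## 3. Conditions for the Unconstrained Problem

**Definition 3.1.** The point $x_0$ is a *local ideal*, *local efficient* or *local weakly efficient* solution of (P1) if, for all $x$ near $x_0$, one has respectively
$$\Delta(x)\in C,\qquad \Delta(x)\notin(-C)\setminus C,\qquad \Delta(x)\notin-\operatorname{int}C.$$

The mapping $f$ is *$C$-convex at $x_0$* if there is a convex neighborhood $U$ of $x_0$ such that
$$t\Delta(x)-\Delta(x_0+t(x-x_0))\in C\qquad(x\in U,\ t\in[0,1]).$$

### 3.1 Ideal Solutions

**Theorem 3.1.** Assume (H), and let $x_0$ be a local ideal solution of (P1). Then:

(i) for every $h\in X$, some $M\in\widehat A$ satisfies $Mh\in C$;

(ii) for every $h\in X$ with $A[h]=\{0\}$, some $N\in\widehat B$ satisfies $N(h,h)\in C$.

**Proof.** Take $G=Y\setminus C$ and $x_i=x_0+h/i$. If (i) or (ii) failed at $h$, the corresponding part of Proposition 2.1 would give $\Delta(x_i)\notin C$ for large $i$. □

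**Theorem 3.2.** Under (H), $x_0$ is a local ideal solution of (P1) in each of the following cases:

(i) $f$ is $C$-convex at $x_0$, and $A[h]\subseteq C$ for all $h\neq0$;

(ii) $\widehat A[h]\subseteq\operatorname{int}C$ for all $h\ne0$;

(iii) $X=\mathbb R^n$, and $A[h]\subseteq C$ and $\widehat B[h]\subseteq\operatorname{int}C$ for all $h\ne0$.

**Proof.** (i) Let $x\in U\setminus\{x_0\}$ and $h=x-x_0$. By convexity and (2), for large $i$,
$$\Delta(x)\in i\,\Delta(x_0+h/i)+C\subseteq r_i+A[h]+C\subseteq r_i+C.$$
Since $C$ is closed, $\Delta(x)\in C$.

(ii) If $X=\{0\}$, there is nothing to prove. Otherwise this case cannot occur, since $M\in A$ and $h\ne0$ would give $0=Mh+M(-h)\in\operatorname{int}C$.

(iii) Suppose that $x_i\to x_0$ and $\Delta(x_i)\notin C$. Pass to a subsequence as in Remark 2.1. Proposition 2.1(ii) with $G=\operatorname{int}C$ gives $\Delta(x_i)\in C+\operatorname{int}C\subseteq C$ for large $i$, a contradiction. □

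**Remark 3.1.** In (i), Ref. 1 imposes the sign condition on all of $\text{p-cl}\,A$ and adds a condition on $\text{p-}A_\infty$. In (ii), it also assumes generalized $C$-quasiconvexity. These extra assumptions are not needed.

### 3.2 Weakly Efficient and Efficient Solutions

**Theorem 3.3.** Assume (H), and let $x_0$ be a local weakly efficient solution of (P1). Then:

(i) for every $h\in X$, some $M\in\widehat A$ satisfies $Mh\notin-\operatorname{int}C$;

(ii) for every $h\in X$ with $A[h]\subseteq-C$, some $N\in\widehat B$ satisfies $N(h,h)\notin-\operatorname{int}C$.

**Proof.** Take $G=-\operatorname{int}C$ and $x_i=x_0+h/i$, and note that $-C+G\subseteq G$. If (i) or (ii) failed at $h$, the corresponding part of Proposition 2.1 would give $\Delta(x_i)\in-\operatorname{int}C$ for large $i$. □

Part (ii) covers the directions considered in Ref. 1, namely those with $A[h]\subseteq-(C\setminus\operatorname{int}C)$.

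**Example 3.1.** The recession elements, and hence the second case in the proof of Lemma 2.1, cannot be discarded. Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$f(x)=(-\operatorname{sign}(x)|x|^{1/2},\,0).$$
Then $x_0=0$ is weakly efficient. Put $M_sh=-h\,(s,1/s)$, $A=\{M_s:s\ge1\}$ and $B=B(\mathbb R,\mathbb R,\mathbb R^2)$. For $0<|x|\le1$ and $s=|x|^{-1/2}$, we have $f(x)-M_sx=(0,x|x|^{1/2})$. It follows that (H) holds. However, $\text{p-cl}\,A=A$ and $A[1]\subseteq-\operatorname{int}C$. So only recession elements satisfy Theorem 3.3(i) at $h=1$.

**Theorem 3.4.** Assume (H) and $X=\mathbb R^n$. Then $x_0$ is a local efficient solution of (P1) in each of the following cases:

(i) $\widehat A[h]\subseteq Y\setminus(-C)$ for all $h\ne0$;

(ii) for all $h\neq0$,

- (a) $\widehat A[h]\subseteq(Y\setminus(-C))\cup(C\cap(-C))$, and
- (b) if $\widehat A[h]$ meets $C\cap(-C)$, then $\widehat B[h]\subseteq\operatorname{int}C$.

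**Proof.** Suppose that $x_i\to x_0$, $x_i\ne x_0$ and $\Delta(x_i)\in-C$. Pass to a subsequence with direction $u\neq0$ as in Remark 2.1. By Proposition 2.1(i) with $G=Y\setminus(-C)$, the set $\widehat A[u]$ meets $-C$. This settles case (i).

In case (ii), (a) and (b) now give $\widehat B[u]\subseteq\operatorname{int}C$. By Proposition 2.1(ii), for large $i$ the set $A[x_i-x_0]$ meets $\Delta(x_i)-\operatorname{int}C\subseteq-\operatorname{int}C$. This contradicts (a), because $-\operatorname{int}C\subseteq(-C)\setminus C$. □

## 4. Conditions for the Constrained Problem

Let $x_0\in S$. Solutions of (P2) are defined by restricting $x$ to $S$ in Definition 3.1. The point $x_0$ is a *locally unique efficient solution* if $\Delta(x)\notin-C$ for all $x\in S\setminus\{x_0\}$ near $x_0$. Put

$$T_1(S,x_0)=\{u:\ \exists\, t_i\to0^+,\ \exists\, u_i\to u,\ x_0+t_iu_i\in S\},$$
$$T_2(S,x_0)=\{(u,v):\ \exists\, t_i\to0^+,\ \exists\, v_i\to v,\ x_0+t_iu+\tfrac12t_i^2v_i\in S\},$$
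$$S_\delta(x_0)=\{t(x-x_0):\ t\ge0,\ x\in S,\ \|x-x_0\|\le\delta\},$$
$$\Lambda=\{\lambda\in Y^*:\ \|\lambda\|=1,\ \langle\lambda,z\rangle\ge0\ \text{for all } z\in C\}.$$

Multipliers serve only to restate inclusions. For $z\in Y$,
$$z\notin-\operatorname{int}C\iff\langle\lambda,z\rangle\ge0\ \text{ for some }\lambda\in\Lambda. \tag{4}$$
The forward implication is the Hahn-Banach separation of $z$ from the open convex cone $-\operatorname{int}C$. The reverse one holds because each $\lambda\in\Lambda$ is positive on $\operatorname{int}C$.

**Theorem 4.1.** Assume (H). Let $x_0$ be a local weakly efficient solution of (P2), and let $(u,v)\in T_2(S,x_0)$.

(i) There are $M\in\widehat A$ and $\lambda\in\Lambda$ with $\langle\lambda,Mu\rangle\ge0$.

(ii) If $A=\{f'(x_0)\}$ and $f'(x_0)u=0$, there is $\lambda\in\Lambda$ such that either
$$\langle\lambda,\tfrac12f'(x_0)v+N(u,u)\rangle\ge0\quad\text{for some }N\in\text{p-cl}\,B,$$
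or
$$\langle\lambda,N(u,u)\rangle\ge0\quad\text{for some }N\in\text{p-}B_\infty\setminus\{0\}.$$

**Proof.** Take $G=-\operatorname{int}C$ and $x_i=x_0+t_iu_i\in S$, where $t_i\to0^+$, $u_i=u+\frac12t_iv_i$ and $v_i\to v$. Then $\Delta(x_i)\notin G$ for large $i$.

(i) By Proposition 2.1(i), $\widehat A[u]\not\subseteq G$. Apply (4).

(ii) Here (3) reads $\Delta(x_i)/t_i^2\in y_i+B[u_i]$, where
$$y_i=\tfrac12f'(x_0)v_i+s_i\to y:=\tfrac12f'(x_0)v.$$
Thus the last conclusion of Lemma 2.1 fails for $\mathcal P=B$, and so one of its two assumed inclusions fails. By (4), this is the stated alternative. □

**Theorem 4.2.** Assume (H) and $X=\mathbb R^n$. Then $x_0$ is a locally unique efficient solution of (P2) in each of the following cases:

(i) for all $u\in T_1(S,x_0)\setminus\{0\}$ and $M\in\widehat A$, some $\lambda\in\Lambda$ satisfies $\langle\lambda,Mu\rangle>0$;

(ii) there is $\delta>0$ such that

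- (a) for all $v\in S_\delta(x_0)$ and $M\in A$, some $\lambda\in\Lambda$ satisfies $\langle\lambda,Mv\rangle\ge0$, and
- (b) $\langle\lambda,N(u,u)\rangle>0$ for all $u\in T_1(S,x_0)\setminus\{0\}$, $N\in\widehat B$ and $\lambda\in\Lambda$.

**Proof.** Suppose that $x_i\in S\setminus\{x_0\}$, $x_i\to x_0$ and $\Delta(x_i)\in-C$. Remark 2.1 gives a subsequence with direction $u\in T_1(S,x_0)\setminus\{0\}$.

(i) The hypothesis implies $\widehat A[u]\subseteq Y\setminus(-C)$. Hence $\Delta(x_i)\notin-C$ for large $i$ by Proposition 2.1(i), a contradiction.

(ii) By (b), and (4) applied to $z=-N(u,u)$, we have $\widehat B[u]\subseteq\operatorname{int}C$. By Proposition 2.1(ii), for large $i$ the set $A[x_i-x_0]$ meets $\Delta(x_i)-\operatorname{int}C\subseteq-\operatorname{int}C$. Since $x_i-x_0\in S_\delta(x_0)$ for large $i$, this contradicts (a) and (4). □

**Remark 4.1.** In Ref. 1, part (ii) assumes $Y=\mathbb R^m$ in order to extract a convergent sequence from $\Lambda$. The proof above applies to any Banach space $Y$. Also, condition (b) is written there for all $u\in T_1(S,x_0)$, which cannot hold at $u=0$. Excluding $u=0$ gives the evidently intended statement, and it implies the written one.
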